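# A SHORT PROOF OF THE MINIMAX RATE FOR ROW-PRIVATE PAGERANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PageRank is computed from links that their owners may wish to hide. A recent paper shows that, when each node's outgoing links are protected by $(\varepsilon,n^{-2})$-differential privacy, the minimax squared relative error on dense graphs has order $\min\{1,(\log n+\varepsilon)/(n\varepsilon^2)\}$. Its lower bound rests on optimal robust fingerprinting codes. We prove the same theorem, on its whole parameter range, using neither these codes nor the fingerprinting lemma. For a suitable random sign matrix, the average row is exactly a multiple of the sum of the residuals obtained by predicting each row from the others. A private output is nearly orthogonal to every residual, and hence to the average row. The only outside results used are Hoeffding's inequality and the privacy of the Gaussian mechanism.

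## 1 INTRODUCTION

A row of a directed adjacency matrix lists the links chosen by one node. Row-level differential privacy (DP) asks that a release reveal little about any one row. The main theorem of Anonymous (2027, Theorem 2), henceforth *the source paper*, gives the optimal error for releasing PageRank under this constraint on dense graphs.

**Where the difficulty lies.** The upper bound is a sensitivity calculation. The lower bound encodes the column means of a sign matrix in PageRank and then invokes a robust fingerprinting code of optimal length. Most of the work is inside that cited result, which must show that every accurate estimate of the means can be traced to some row.

**Tracing by an identity.** Take a sign matrix with rows $X_1,\dots,X_q$ and independent columns, where the number of plus signs in each column is uniform on $\{0,\dots,q\}$. By Laplace's rule of succession, the conditional mean of $X_i$ given the other rows is their sum divided by $q+1$. The residuals add up to

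$$\sum_{i=1}^q\Big(X_i-\frac1{q+1}\sum_{k\ne i}X_k\Big)=\frac{2}{q+1}\sum_{i=1}^qX_i .$$

Thus any vector correlated with the average row is correlated with some residual. This holds for every matrix and every vector, so the step requires no analysis of the mechanism.

### 1.1 Our Contributions

First, we give a self-contained lower bound. The identity above replaces the fingerprinting code, and one tail bound with a union bound completes the argument. The estimator is never clipped, no padding has to be undone, and one choice of parameters covers the two privacy regimes that the source paper treats separately.

Second, the proof has explicit constants. Whenever $\lfloor n/3\rfloor\ge16(2\log n+\varepsilon)$, the lower constant is $2^{-17}\beta^2$, where $\beta$ is the damping parameter. The corresponding constant in the source paper has order $\beta^4$ and involves the unspecified length constant of the code.

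Section 3 states the results and Appendix A proves them. The source paper's separate results on top-$k$ selection are not treated here.

### 1.2 Related works

Bun et al. (2014) derived privacy lower bounds from the codes of Tardos (2008). Steinke & Ullman (2016) obtained the sharp factor $\sqrt{\log(1/\delta)}$ by repeating rows and applying group privacy. We use their repetition idea. Their appendix also combines Hoeffding's inequality with privacy, for pure DP.

The usual substitute for codes is the fingerprinting lemma (Dwork et al., 2015; Bun et al., 2017). It centers each row at a hidden random bias and bounds an expected correlation, by differentiating in the bias and integrating by parts. A further inequality transfers expectations between neighboring inputs. The short account of Kamath & Ullman (2020) cites the lemma and does not give the logarithmic factor, which Cai et al. (2021) recover through the Steinke–Ullman refinement. The simplified code of Peter et al. (2024) loses logarithmic factors. Feldman et al. (2026) use strong data processing inequalities, and their stated rate also omits $\sqrt{\log(1/\delta)}$. The theorem considered here needs that factor.

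Our hard distribution is the one in the fingerprinting lemma, with the uniform bias integrated out. The closest idea is the conjugate-prior calculation that Steinke & Ullman (2017, Section 1.1) give as intuition for their lemma. Narayanan (2023) uses posterior means rigorously for covariance estimation. Scoring one user by means of the other users' symbols appears in the decoders of Škorić (2014). What we add is the observation that centering at the other rows turns the bound in expectation into a pointwise identity, so that privacy need only be applied to events.

The mechanism, its sensitivity argument, the use of paired target nodes and the two-point treatment of bounded $n$ come from the source paper. We prove everything we need from them.

## 2 PROBLEM SETUP

**Row-level privacy.** A graph on $[n]$ is a matrix $A\in\{0,1\}^{n\times n}$ with out-degrees $d_i=\sum_jA_{ij}$. Write $A\sim A'$ if the matrices differ in at most one row. A mechanism $M$ with values in $\mathbb R^n$ is globally $(\varepsilon,\delta)$-row-DP if $\Pr[M(A)\in S]\le e^\varepsilon\Pr[M(A')\in S]+\delta$ for all $A\sim A'$ and measurable $S$. If $A$ and $A'$ differ in at most $r$ rows, applying this $r$ times gives

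$$\Pr[M(A)\in S]\le e^{(r-1)\varepsilon}\big(e^\varepsilon\Pr[M(A')\in S]+r\delta\big).\tag{1}$$

**PageRank.** Let $P_{ij}=A_{ij}/d_i$, with $P_{ij}=1/n$ when $d_i=0$. PageRank is the probability vector $\pi=\pi(A)$ solving $\pi=(1-\beta)\mathbf 1/n+\beta P^\top\pi$. If all out-degrees are at least $d\ge1$, then $P_{ij}\le1/d$, and so

$$\frac1n\le\|\pi\|_2^2\le\|\pi\|_\infty\le\frac{1-\beta}n+\frac\beta d\le\frac1d.\tag{2}$$

**Parameters and risk.** Throughout, $\beta\in(0,1)$, $0<\rho\le1/4$, $n\ge4$, $\varepsilon>0$, and

$$m=\max\{1,\lfloor\rho n\rfloor\},\qquad\kappa=\frac{1-\beta}n+\frac\beta m,\qquad\delta=n^{-2},\qquad t=2\log n+\varepsilon .$$

Let $\mathcal G_m$ be the set of loop-free graphs with all out-degrees at least $m$. The risk of $M$ is

$$R(M)=\sup_{A\in\mathcal G_m}\mathbb E\,\frac{\|M(A)-\pi(A)\|_2^2}{\|\pi(A)\|_2^2}.$$

**Two standard facts.** Suppose the coordinates of $\xi$ are independent and centered, and each is confined to an interval of length $2$. Hoeffding (1963, Theorem 2) gives, for every fixed vector $y$ and $s>0$,

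$$\Pr\big[\langle y,\xi\rangle>\sqrt{2s}\,\|y\|_2\big]\le e^{-s}.\tag{3}$$

Next, suppose $\|f(A)-f(A')\|_2\le\Delta$ whenever $A\sim A'$, and let $\Phi$ be the standard normal distribution function. By Balle & Wang (2018, Lemma 7 and Theorem 8), the release $f(A)+\mathcal N(0,\sigma^2I)$ is $(\varepsilon,\delta)$-DP if

$$\Phi\Big(\frac\Delta{2\sigma}-\frac{\varepsilon\sigma}\Delta\Big)-e^\varepsilon\,\Phi\Big(-\frac\Delta{2\sigma}-\frac{\varepsilon\sigma}\Delta\Big)\le\delta.\tag{4}$$

## 3 PRIVATE PAGERANK: THE FULL-VECTOR RATE

Sections 3.1 and 3.2 recall the source paper's mechanism and bound its risk. Section 3.3 gives the matching lower bound.

### 3.1 The mechanism

Let $Q_i\in\mathbb R^n$ be row $i$ of $A$ divided by $\max\{d_i,m\}$. For nonnegative $z$, put

$$F_A(z)=\frac{1-\beta}n\mathbf 1+\beta\sum_i\min\{z_i,\kappa\}\,Q_i .$$

**Lemma 1** (Sensitivity). *The map $F_A$ has a unique nonnegative fixed point $\hat\pi(A)$. For all $A\sim A'$,*

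$$\|\hat\pi(A)-\hat\pi(A')\|_2\le\Delta:=\frac{\beta\kappa}{\sqrt m}\Big(\sqrt2+\frac{2\beta}{1-\beta}\Big).$$

**Algorithm 1** (Anonymous, 2027). Take the smallest $\sigma>0$ satisfying (4), and release $\hat\pi(A)+\mathcal N(0,\sigma^2I_n)$.

### 3.2 Utility analysis

**Proposition 1** (Privacy and utility). *Algorithm 1 is globally $(\varepsilon,\delta)$-row-DP, and $\hat\pi=\pi$ on $\mathcal G_m$. Its risk is at most*

$$\frac{64\beta^2}{(1-\beta)^2\rho^3}\cdot\frac t{n\varepsilon^2}.$$

*On each graph in $\mathcal G_m$, its expected relative error is at most the square root of its expected squared relative error.*

### 3.3 Lower bound and matching

**Theorem 1** (Minimax rate on dense graphs). *For every $n\ge4$ and $0<\varepsilon\le256$, with the infimum taken over globally $(\varepsilon,n^{-2})$-row-DP mechanisms,*

$$\inf_MR(M)\asymp_{\beta,\rho}\min\Big\{1,\frac{\log n+\varepsilon}{n\varepsilon^2}\Big\}.$$

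*Moreover, for any $\varepsilon>0$ with $\lfloor n/3\rfloor\ge16t$, every such mechanism satisfies*

$$R(M)\ge2^{-17}\beta^2\min\Big\{1,\frac t{n\varepsilon^2}\Big\}.\tag{5}$$

Theorem 1 and Proposition 1 together contain every assertion of the source paper's Theorem 2. The lower bound uses a family of graphs and a distribution on it.

**The graphs.** Put $N=\lfloor n/3\rfloor$, so that $N\ge m$ and $N\ge n/5$. Choose $N$ nodes as *senders* and $2N$ others as *targets* $v_j^+,v_j^-$, $j\in[N]$. Given positive integers $q,r$ with $qr\le N$ and a matrix $X\in\{\pm1\}^{q\times N}$, define $A_X$ as follows.

- Each row $X_i$ has its own fixed group of $r$ senders. For each $j$, they link to $v_j^+$ if $X_{ij}=1$ and to $v_j^-$ otherwise.
- The other senders link to all targets.
- Every non-sender links to all senders.

There are no loops and every out-degree is at least $N$, so $A_X\in\mathcal G_m$. Changing one row of $X$ changes $r$ rows of $A_X$. Write $\bar X=q^{-1}\sum_iX_i$.

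**Lemma 2** (Reading the mean from PageRank). *There is $\lambda>0$, independent of $X$, such that $\pi_{v_j^+}(A_X)-\pi_{v_j^-}(A_X)=\lambda\bar X_j$. For a mechanism $M$, define $Y=Y(X)\in\mathbb R^N$ by $Y_j=\big(M(A_X)_{v_j^+}-M(A_X)_{v_j^-}\big)/\lambda$. Under any distribution of $X$,*

$$R(M)\ge\frac{\beta^2}2\Big(\frac{qr}n\Big)^2\,\frac{\mathbb E\|Y-\bar X\|_2^2}N.\tag{6}$$

**The distribution.** Draw the columns of $X$ independently. In each column, choose the number of plus signs uniformly from $\{0,\dots,q\}$, and then choose their positions uniformly.

**Lemma 3** (Leave-one-out residuals). *Let $\xi_i=X_i-\frac1{q+1}\sum_{k\ne i}X_k$. Given the rows other than $X_i$, the coordinates of $\xi_i$ are independent and centered, and each is confined to an interval of length $2$. Furthermore,*

$$\bar X=\frac{q+1}{2q}\sum_{i=1}^q\xi_i,\qquad\qquad\mathbb E\|\bar X\|_2^2\ge\frac N3.\tag{7}$$

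### 3.4 Choice of $q$ and $r$

The two parameters account for the rate. An estimate that ignores row $i$ has inner product at most $\sqrt{2t}\,\|Y\|_2$ with $\xi_i$, except with probability $e^{-t}$. Group privacy keeps the exception rare for a private estimate, up to $r$ of order $t/\varepsilon$. Identity (7) then gives $\langle Y,\bar X\rangle\le q\sqrt{2t}\,\|Y\|_2$. Since $\bar X$ has length of order $\sqrt N$, this keeps $Y$ far from $\bar X$ up to $q$ of order $\sqrt{N/t}$. Hence the factor $(qr/n)^2$ in (6) reaches order $t/(n\varepsilon^2)$, unless the constraint $qr\le N$ caps it at a constant. Appendix A.5 gives the exact values.

## 4 CONCLUSION AND DISCUSSION

The dense-graph rate follows from the rule of succession, Hoeffding's inequality and group privacy, together with a sensitivity bound. For $\beta\le1/2$, the upper and lower constants also agree in their dependence on $\beta$. The restriction $\varepsilon\le256$ is used only when $\lfloor n/3\rfloor<16t$. The argument does not determine the optimal dependence on $\rho$, or the rate on sparse graphs.

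## REFERENCES

Anonymous. Minimax optimal PageRank under row-level differential privacy. Under review at ICLR, 2027.

B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. In *ICML*, 2018.

M. Bun, T. Steinke, and J. Ullman. Make up your mind: The price of online queries in differential privacy. In *SODA*, 2017. arXiv:1604.04618.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014. arXiv:1311.3158.

T. T. Cai, Y. Wang, and L. Zhang. The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy. *Annals of Statistics*, 49(5), 2021.

C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS*, 2015.

V. Feldman, X. Lyu, and K. Talwar. Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744, 2026.

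W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

G. Kamath and J. Ullman. A primer on private statistics. arXiv:2005.00010, 2020.

S. Narayanan. Better and simpler lower bounds for differentially private statistical estimation. arXiv:2310.06289, 2023.

N. Peter, E. Tsfadia, and J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. In *COLT*, 2024. arXiv:2307.07604.

B. Škorić. Tally-based simple decoders for traitor tracing and group testing. Cryptology ePrint Archive, Report 2014/781, 2014.

T. Steinke and J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 7(2):3–22, 2016. arXiv:1501.06095.

T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. In *FOCS*, 2017. arXiv:1704.03024.

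G. Tardos. Optimal probabilistic fingerprint codes. *Journal of the ACM*, 55(2), 2008.

## A PROOFS

### A.1 Proof of Lemma 1

Each $Q_i$ is nonnegative, with $\|Q_i\|_1\le1$ and $\|Q_i\|_2^2\le1/m$. Hence

$$\|F_A(z)-F_A(z')\|_1\le\beta\|z-z'\|_1,\qquad\|F_A(z)-F_A(z')\|_2\le\frac\beta{\sqrt m}\|z-z'\|_1 .$$

The first inequality makes $F_A$ a contraction of the nonnegative orthant, so it has a unique fixed point there. If $A,A'$ differ in row $i$, the difference of their fixed points is

$$u=\hat\pi-\hat\pi'=F_A(\hat\pi)-F_A(\hat\pi')+\beta\min\{\hat\pi'_i,\kappa\}(Q_i-Q_i').$$

Taking $\ell_1$ norms gives $\|u\|_1\le\beta\|u\|_1+2\beta\kappa$, so $\|u\|_1\le2\beta\kappa/(1-\beta)$. Nonnegativity gives $\|Q_i-Q'_i\|_2^2\le2/m$. Taking $\ell_2$ norms therefore gives $\|u\|_2\le\beta(\|u\|_1+\sqrt2\,\kappa)/\sqrt m\le\Delta$. ∎

### A.2 Proof of Proposition 1

Privacy follows from Lemma 1 and (4). On $\mathcal G_m$, the vectors $Q_i$ are the rows of $P$, and $\|\pi\|_\infty\le\kappa$ by (2). Thus $F_A(\pi)=\pi$, and $\hat\pi=\pi$.

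At the scale $\Delta\sqrt{2t}/\varepsilon$, the first term of (4) is $\Phi(-z)$, where $z=\sqrt{2t}-\varepsilon/(2\sqrt{2t})>0$. Since $z^2\ge2t-\varepsilon\ge4\log n$, this term is at most $e^{-z^2/2}\le\delta$. The smallest valid scale therefore has $\sigma^2\le2t\Delta^2/\varepsilon^2$. Using $\kappa\le1/m$ and $m\ge\rho n/2$,

$$\Delta^2\le\frac{4\beta^2}{(1-\beta)^2m^3}\le\frac{32\beta^2}{(1-\beta)^2\rho^3n^3}.$$

The expected squared relative error is $n\sigma^2/\|\pi\|_2^2\le n^2\sigma^2$, which gives the stated bound. The last assertion is Jensen's inequality. ∎

### A.3 Proof of Lemma 2

The in-neighbors of each sender are exactly the non-senders. All senders thus share a score $p$, and $p=(1-\beta)/n+\beta(1-Np)/N$. It follows that

$$(1+\beta)p=\frac{1-\beta}n+\frac\beta N\ge\frac{1+2\beta}n,$$

so $p$ is independent of $X$ and $p\ge1/n$. A sender in group $i$ contributes $\beta pX_{ij}/N$ to $\pi_{v_j^+}-\pi_{v_j^-}$, and an ungrouped sender contributes zero. The first claim holds with $\lambda=\beta pqr/N\ge\beta qr/(nN)$.

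Applying $(a-b)^2\le2(a^2+b^2)$ to the errors on each target pair gives $\lambda^2\|Y-\bar X\|_2^2\le2\|M(A_X)-\pi(A_X)\|_2^2$. Also $\|\pi(A_X)\|_2^2\le1/N$ by (2). Averaging over $X$ yields $R(M)\ge\frac12N\lambda^2\,\mathbb E\|Y-\bar X\|_2^2$, which implies (6). ∎

### A.4 Proof of Lemma 3

A particular column with $k$ plus signs has probability $k!\,(q-k)!/(q+1)!$. Suppose the entries of column $j$ outside row $i$ consist of $a$ plus signs and $b$ minus signs, so $a+b=q-1$. The conditional odds of $X_{ij}=1$ against $X_{ij}=-1$ are

$$(a+1)!\,b!\;:\;a!\,(b+1)!\;=\;(a+1):(b+1).$$

The conditional mean of $X_{ij}$ is therefore $(a-b)/(q+1)$, which is the quantity subtracted in $\xi_{ij}$. The columns are independent, so the entries of row $i$ remain independent given the other rows. Each $\xi_{ij}$ then takes two values at distance $2$.

Summing the definition of $\xi_i$ gives $\sum_i\xi_i=\big(1-\frac{q-1}{q+1}\big)q\bar X=\frac{2q}{q+1}\bar X$. Finally, $\bar X_j$ is uniform on $\{-1,-1+2/q,\dots,1\}$, so $\mathbb E\bar X_j^2=(q+2)/(3q)\ge1/3$. ∎

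### A.5 Proof of Theorem 1

Since $\log n+\varepsilon\le t\le2(\log n+\varepsilon)$, we may use $t$ in the rate. The upper bound follows by taking the better of Algorithm 1 and the constant output $0$, whose risk is $1$. For the lower bound, fix a private $M$, and let $X$, $Y$ and $\xi_i$ be as in Section 3.3.

**Main case: $N\ge16t$.** Choose

$$q=\Big\lfloor\sqrt{\frac N{16t}}\Big\rfloor,\qquad r=\min\Big\{\Big\lfloor\frac Nq\Big\rfloor,\Big\lceil\frac{\log n}{2\varepsilon}\Big\rceil\Big\}.$$

Then $q,r\ge1$, $qr\le N$ and $e^{(r-1)\varepsilon}\le\sqrt n$. Also $n\ge48t>64$.

Let $B_i$ be the event $\langle Y,\xi_i\rangle>\sqrt{2t}\,\|Y\|_2$. Let $Y'$ be the estimate from a fresh run of $M$ after row $i$ of $X$ is replaced by all ones. Let $B_i'$ be the event $\langle Y',\xi_i\rangle>\sqrt{2t}\,\|Y'\|_2$, with $\xi_i$ still computed from $X$. Given the other rows, $Y'$ is independent of $\xi_i$. Lemma 3 and (3) therefore give $\Pr[B_i']\le e^{-t}=e^{-\varepsilon}\delta$.

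For each fixed $X$, the events $B_i$ and $B_i'$ apply the same test to the outputs of $M$ on two graphs that differ in at most $r$ rows. Apply (1) and average over $X$ to get $\Pr[B_i]\le\sqrt n\,(1+r)\delta$. Hence $B=\bigcup_iB_i$ satisfies

$$\Pr[B]\le2qr\,n^{-3/2}\le\frac2{3\sqrt n}\le\frac1{12}.$$

Outside $B$, identity (7) gives $\langle Y,\bar X\rangle\le q\sqrt{2t}\,\|Y\|_2\le\sqrt{N/8}\,\|Y\|_2$. Completing the square,

$$\|Y-\bar X\|_2^2\ge\|\bar X\|_2^2+\|Y\|_2^2-2\sqrt{N/8}\,\|Y\|_2\ge\|\bar X\|_2^2-\frac N8 .$$

Since $\|\bar X\|_2^2\le N$ always, we conclude that

$$\mathbb E\|Y-\bar X\|_2^2\ge\mathbb E\|\bar X\|_2^2-\frac N8-N\Pr[B]\ge\frac N3-\frac N8-\frac N{12}=\frac N8 .$$

By (6), $R(M)\ge\beta^2(qr/n)^2/16$.

It remains to account for rounding. We have $\lfloor x\rfloor\ge x/2$ for $x\ge1$. For $x=\log n/(2\varepsilon)$, we have $\lceil x\rceil\ge(4x+1)/5=t/(5\varepsilon)$. Thus $qr\ge\min\{N/2,\sqrt{Nt}/(40\varepsilon)\}$. As $N\ge n/5$,

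$$R(M)\ge\frac{\beta^2}{16}\min\Big\{\frac1{100},\frac t{8000\,n\varepsilon^2}\Big\},$$

which proves (5).

**Bounded case: $N<16t$ and $\varepsilon\le256$.** Here $n\le5N<80(2\log n+256)$, so $n$ is bounded by an absolute constant. Take $q=r=1$. Then $X=\bar X$ is a uniform sign vector and $A_X\sim A_{-X}$. For each fixed $X$, privacy gives

$$\Pr[\langle Y(X),X\rangle>0]\le e^\varepsilon\Pr[\langle Y(-X),-X\rangle<0]+\delta .$$

Averaging over $X$ shows that $\theta=\Pr[\langle Y,X\rangle\le0]$ satisfies $1-\theta\le e^\varepsilon\theta+\delta$. When $\langle Y,X\rangle\le0$, we have $\|Y-X\|_2^2\ge N$. By (6),

$$R(M)\ge\frac{\beta^2\theta}{2n^2}\ge\frac{\beta^2}{2n^2}\cdot\frac{1-n^{-2}}{1+e^{256}} .$$

This is at least $\beta^2$ times a positive absolute constant. The claimed rate is at most $1$, so the proof is complete. ∎
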